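# Steepest Descent by Substitution: A Short Proof for Counterfactual Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The disparate impact of a fixed classifier can be reduced by reweighting the inputs of one group. Wang, Ustun and Calmon (2019) showed that the best local reweighting is the normalized negative influence function of the disparity metric. In this paper, we prove their theorem with two substitutions and one expanded square. The resulting equality gives the minimum, the minimizer and its uniqueness together, and it allows unbounded perturbations. We then use two elementary identities to obtain their five closed-form influence functions. These identities also verify a differentiability hypothesis that the original proof leaves unchecked. One of them yields the original estimation bound without the auxiliary assumptions made in its proof.

## 1. Introduction

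A classifier shows *disparate impact* if it serves one protected group worse than another. Wang, Ustun and Calmon (2019), henceforth WUC, repair such a classifier by moving the inputs of the disadvantaged group toward a *counterfactual distribution*, under which the gap is as small as possible. Their descent procedure rests on two facts:

- The negative influence function is the direction of steepest descent. This is their main theorem (their Proposition 2).
- This direction has a closed form for five standard metrics and their convex combinations (their Propositions 3 and 4).

In this paper, we derive both facts from the slope of the metric along the segment from the current distribution $P$ to an arbitrary distribution $Q$. Taking $Q=P$ centers the influence function. Taking $Q$ to be the perturbed distribution gives the main theorem. Taking a point mass recovers WUC's closed forms.

**Contributions.**

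1. We prove the main theorem as a single equality, under the hypothesis used in WUC's proof. The argument cites no other result.
2. We verify that hypothesis and compute the influence function in the same step. One identity covers four metrics and a second covers the fifth. Neither uses a Taylor expansion.
3. We give a short proof of WUC's estimation bound (their Proposition 5), with explicit constants.

**Related Work.** The view of an influence function as a gradient is classical; see Mukhin (2018) and Nabi (2026) for geometric accounts. The shortest earlier argument we know is the Cauchy–Schwarz bound of semiparametric theory (van der Vaart, 1998, Lemma 25.19; Kennedy, 2022, §3.3). It takes the formula "slope equals inner product with the influence function" as its hypothesis. To obtain WUC's theorem from it, one must still derive that formula and settle the equality case. Our proof does all of this in one display. Its last step is the usual proof of Cauchy–Schwarz with the error term kept.

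Our other ingredients are also known. Reading an influence function off an exact expansion is standard practice (Kennedy, 2022, §3.2). The ratio identity comes from survey sampling (Cochran, 1977). The decomposition of KL-divergence is familiar from Csiszár (1975), and Wang, Ustun and Calmon (2018) use it for this very metric before expanding the remainder. We bound that remainder by the $\chi^2$-divergence (see Gibbs and Su, 2002). The concentration step is the union bound behind Weissman et al. (2003). Our contribution is the shorter route through these ingredients.

## 2. Framework

In this section, we fix notation and sort the disparity metrics into two families.

**Preliminaries.** Let $X\in\mathcal X$ be the input, $Y\in\{0,1\}$ the outcome and $S\in\{0,1\}$ the group. A fixed classifier $h:\mathcal X\to[0,1]$ predicts $\hat Y=1$ with probability $h(X)$, independently of $(Y,S)$ given $X$. Let $P_j$ be the law of $X$ given $S=j$, and write $P=P_0$ for the target group. Put

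$$
y(x)=\Pr(Y=1\mid X=x,S=0),\qquad s(x)=\Pr(S=1\mid X=x).
$$

The space $\mathcal X$ is an arbitrary measurable space unless stated otherwise, and all functions are measurable. For a distribution $Q$ we write

$$
Q[g]=\int g\,dQ,\qquad Q_\epsilon=(1-\epsilon)P+\epsilon Q .
$$

Logarithms are natural, and $L(p)=\log\frac{p}{1-p}$.

**Disparity Metrics.** A *disparity metric* is a real-valued function $\mathsf M$ of the input distribution of the target group. The classifier, the baseline group and $y$ are held fixed.

Four of WUC's metrics are *rate metrics*, meaning that

$$
\mathsf M(Q)=\frac{Q[a]}{Q[b]}-\text{const},\qquad 0\le a\le b\le 1 .
$$

The constant is the rate of the baseline group. We assume that the rate at $P$ is defined, so that $m=P[b]>0$, and we put $r=P[a]/m$.

| Metric | Rate in the target group | $a$ | $b$ |
|---|---|---|---|
| SP | $\Pr(\hat Y=0)$ | $1-h$ | $1$ |
| FDR | $\Pr(Y=0\mid \hat Y=1)$ | $h(1-y)$ | $h$ |
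| FNR | $\Pr(\hat Y=0\mid Y=1)$ | $(1-h)y$ | $y$ |
| FPR | $\Pr(\hat Y=1\mid Y=0)$ | $h(1-y)$ | $1-y$ |

*Table 1. Statistical parity and the false discovery, false negative and false positive rates.*

The fifth metric is *distribution alignment*. Let $WQ$ be the Bernoulli law with mean $Q[h]$, and let $\mathrm D$ denote KL-divergence. For $\lambda\ge0$,

$$
\mathrm{DA}_\lambda(Q)=\mathrm D(WQ\,\|\,WP_1)+\lambda\,\mathrm D(Q\,\|\,P_1).
$$

As WUC's formula requires, we assume that $q_j=P_j[h]$ lies in $(0,1)$ and, if $\lambda>0$, that $P_0$ and $P_1$ are positive mass functions. When $\lambda>0$ we take $\mathcal X$ finite; Appendix A.2 also treats countable $\mathcal X$.

## 3. Methodology

In this section, we state the descent theorem, the closed forms and the estimation bound. The proofs are in Appendix A.

### 3.1 Finding the Descent Direction

We first specify the directions in which $P$ may move.

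**Definition 1.** A *perturbation* is a function $f$ such that $P[f]=0$, $P[f^2]=1$, and $(1+tf)P$ is a probability distribution for some $t>0$. Its *slope* is

$$
\Delta(f)=\lim_{\epsilon\downarrow0}\frac{\mathsf M((1+\epsilon f)P)-\mathsf M(P)}{\epsilon}.
$$

**Definition 2.** A bounded function $\psi$ is the *influence function* of $\mathsf M$ at $P$ if, for every distribution $Q$,

$$
\lim_{\epsilon\downarrow0}\frac{\mathsf M(Q_\epsilon)-\mathsf M(P)}{\epsilon}=Q[\psi].\tag{1}
$$

This is the Gâteaux definition (Huber, 1981) from which WUC's proof starts, except that we do not separately require $P[\psi]=0$. Boundedness is no restriction: if $|\psi(x_k)|\ge2^k$ for all $k\ge1$, then $\psi$ is not integrable under $Q=\sum_k2^{-k}\delta_{x_k}$.

**Proposition 1 (WUC's main theorem).** *Let $\mathsf M$ be any disparity metric with influence function $\psi$, and suppose that $\sigma=\sqrt{P[\psi^2]}\neq0$. Then $f^*=-\psi/\sigma$ is a perturbation, and every perturbation $f$ satisfies*

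$$
\Delta(f)=-\sigma+\frac{\sigma}{2}\,P\big[(f-f^*)^2\big].\tag{2}
$$

*Hence $\min_f\Delta(f)=-\sigma$, and $f^*$ is the only minimizer up to $P$-null sets.*

The main text of WUC defines $\psi(x)$ by (1) at the point mass $Q=\delta_x$ alone, while their proof uses (1) for all $Q$. The next example shows that the theorem must be read with the latter definition.

**Example 1.** Let $P$ be uniform on $\{1,2,3\}$, and let

$$
\mathsf M(Q)=Q(1)-\min_{i\ne j}|Q(i)-Q(j)|.
$$

On the segment from $P$ to a point mass, two coordinates stay equal and the minimum vanishes. The point-mass definition therefore gives $\psi=(2,-1,-1)/3$ and $\sigma=\sqrt2/3$. The minimum also vanishes in the direction $-\psi/\sigma$, whose slope is $-\sqrt2/3$. However, the perturbation $f=\sqrt{3/2}\,(-1,0,1)$ has the smaller slope $-\sqrt{2/3}$.

### 3.2 Reading Off Influence Functions

We now show that the metrics of Section 2 satisfy (1) for all $Q$. For them the two definitions agree, and Proposition 1 needs no differentiability assumption.

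**Proposition 2.** *Every rate metric satisfies (1) with*

$$
\psi=\frac{a-rb}{m}.
$$

*The metric $\mathrm{DA}_\lambda$ satisfies (1) with*

$$
\psi=u-P[u],\qquad u=\big(L(q_0)-L(q_1)\big)\,h-\lambda L(s).
$$

*If $\mathsf M_1,\dots,\mathsf M_K$ have influence functions $\psi_1,\dots,\psi_K$, then $\sum_i c_i\mathsf M_i$ has influence function $\sum_i c_i\psi_i$.*

Substituting the rows of Table 1 gives the formulas in WUC's Proposition 4. In their notation, $(r,m)$ equals $(1-\hat\mu_0,1)$ for SP, $(\nu_{0,1},\hat\mu_0)$ for FDR, $(\gamma_{0,1},\mu_0)$ for FNR, and $(\gamma_{1,0},1-\mu_0)$ for FPR.

### 3.3 Estimating Influence Functions from Data

Let $\mathcal X$ be finite. Let $\pi$ be the law of $(X,Y,S)$, and let $\hat\pi$ be the empirical law of $n$ independent samples. From here on, a hat marks a quantity computed from $\hat\pi$ in place of $\pi$. On empty cells, $\hat y$ and $\hat s$ may take any value in $[0,1]$.

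The error of $\hat\psi$ depends on how far the formulas are from their singularities. We measure this by a number $\kappa$:

- For a rate metric, $\kappa=\min\{\Pr(S=0),m,\hat m\}$.
- For $\mathrm{DA}_\lambda$, $\kappa$ is the least distance to $\{0,1\}$ among $\Pr(S=0)$, $q_0,q_1,\hat q_0,\hat q_1$ and, if $\lambda>0$, all values of $s$ and $\hat s$.

We set $\kappa=0$ if a required group is missing from the sample.

**Proposition 3.** *Let $0<\beta<1$. With probability at least $1-\beta$, whenever $\kappa>0$,*

$$
P\big[|\hat\psi-\psi|\big]\le C\sqrt{\frac{6\,(|\mathcal X|-\log\beta)}{n}},
$$

*where $C=4/\kappa^3$ for a rate metric and $C=6(2+\lambda)/\kappa^2$ for $\mathrm{DA}_\lambda$.*

This is the rate in WUC's Proposition 5. Their hidden constant likewise depends on true and estimated denominators, and on how close $s$ and $\hat s$ come to $0$ or $1$. For a rate metric one may sample from the target group only, in which case $\Pr(S=0)$ is replaced by $1$.

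## 4. Conclusion

We have reduced the steepest descent theorem to one equality, and its application to the standard metrics to two identities. Table 2 lists what is saved.

| Step | WUC | This paper |
|---|---|---|
| $P[\psi]=0$ | Separate hypothesis | The case $Q=P$ |
| $\Delta(f)=P[f\psi]$ | Seven equalities, rescaling by the supremum norm of $f$ | One substitution; $f$ may be unbounded |
| Minimization | Cauchy–Schwarz, then attainment; uniqueness not argued | One equality, including uniqueness |
| Closed forms | Three calculations, two more by analogy | Two identities |
| Hypothesis (1) for the five metrics | Not checked | The same two identities |
| Estimation | A lemma with extra assumptions comparing estimation errors | The ratio identity again, without those assumptions |

*Table 2. The two proofs compared.*

**Limitations.** The original proof of the abstract theorem was already short, and ours rests on the same Euclidean geometry. For Proposition 1 alone, the saving over the textbook argument is modest and involves no new principle. The larger saving is in the complete argument for the metrics that WUC use. Like their theorem, our result is local and does not show that repeated descent reaches a counterfactual distribution.

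## A. Omitted Proofs

### A.1 Proof of Proposition 1

*Proof.* Taking $Q=P$ in (1) gives $P[\psi]=0$, so the bounded function $f^*$ is a perturbation. Given any perturbation $f$, take $Q=(1+tf)P$ as in Definition 1. Then $(1+\epsilon f)P=Q_{\epsilon/t}$, and since $P[f^2]=P[(f^*)^2]=1$,

$$
\Delta(f)=\frac{Q[\psi]}{t}=P[f\psi]=-\sigma P[ff^*]=-\sigma+\frac\sigma2\,P\big[(f-f^*)^2\big].\qquad\blacksquare
$$

*Remark.* The proof uses (1) only at $P$ and at the distributions $(1+tf)P$. If an unbounded $\psi$ with $0<\sigma<\infty$ satisfies (1) there, then (2) still holds. In that case $f^*$ is the unique minimizer provided it is a perturbation, that is, provided $\psi$ is essentially bounded above.

### A.2 Proof of Proposition 2

*Proof.* **Rate metrics.** The function $\psi=(a-rb)/m$ is bounded and has $P[\psi]=0$. Hence $Q_\epsilon[\psi]=\epsilon Q[\psi]$. For $0<\epsilon<1$ we have $Q_\epsilon[b]>0$, and

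$$
\mathsf M(Q_\epsilon)-\mathsf M(P)=\frac{Q_\epsilon[a-rb]}{Q_\epsilon[b]}=\epsilon\,Q[\psi]\cdot\frac{m}{Q_\epsilon[b]}.\tag{3}
$$

The last factor tends to $1$, which proves (1).

**Distribution alignment.** Let $\ell=\log(P/P_1)$. Splitting $\log(Q_\epsilon/P_1)=\ell+\log(Q_\epsilon/P)$ gives

$$
\mathrm D(Q_\epsilon\|P_1)-\mathrm D(P\|P_1)=\epsilon\,\big(Q[\ell]-P[\ell]\big)+\mathrm D(Q_\epsilon\|P).\tag{4}
$$

Since $1-1/v\le\log v\le v-1$ for $v>0$, the last term satisfies

$$
0\le\mathrm D(Q_\epsilon\|P)\le\sum_x\frac{Q_\epsilon(x)^2}{P(x)}-1=\epsilon^2\sum_x\frac{(Q(x)-P(x))^2}{P(x)}.
$$

By Bayes' rule, $\ell=-L(s)+\text{const}$. So the limit in (1) for $\mathrm D(\cdot\|P_1)$ is $-(Q-P)[L(s)]$.

The map $W$ preserves mixtures, so the same calculation applies to the laws $WQ,WP,WP_1$ on $\{0,1\}$. There the log-likelihood ratio increases by $L(q_0)-L(q_1)$ from the point $0$ to the point $1$. The limit for $\mathrm D(W\cdot\|WP_1)$ is therefore $(L(q_0)-L(q_1))\,(Q-P)[h]$. Adding $\lambda$ times the first limit gives $Q[u]-P[u]=Q[\psi]$.

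**Combinations.** Equation (1) is linear in the pair $(\mathsf M,\psi)$. $\blacksquare$

*Remark.* Suppose that $\lambda>0$, $\mathcal X$ is countable and $\mathrm D(P\|P_1)<\infty$. The same proof gives (1) for every $Q$ such that $Q[|\ell|]$ and $\sum_x(Q(x)-P(x))^2/P(x)$ are finite. This includes all point masses, so the closed form is unchanged. If $\sigma<\infty$, then $\ell\in L^2(P)$ and it also includes every $(1+tf)P$, so the remark in Appendix A.1 applies.

### A.3 Proof of Proposition 3

*Proof.* Let $d=\sum_z|\hat\pi(z)-\pi(z)|$, where $z$ runs over the $4|\mathcal X|$ values of $(X,Y,S)$. We show that $P[|\hat\psi-\psi|]\le Cd$ for every sample with $\kappa>0$, and then bound $d$.

**Ratios.** Let $0\le A\le B\le1$ be functions of $z$. Suppose that $\theta,\hat\theta\in[0,1]$ satisfy $\pi[A]=\theta\pi[B]$ and $\hat\pi[A]=\hat\theta\hat\pi[B]$. The algebra of (3), together with $|A-\hat\theta B|\le B$, gives

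$$
\pi[B]\,|\theta-\hat\theta|=\big|(\pi-\hat\pi)[A-\hat\theta B]\big|\le\sum_zB(z)\,|\hat\pi(z)-\pi(z)|.\tag{5}
$$

Let $a',b'$ be the expressions in Table 1 with the label $Y$ in place of $y$. These expressions are affine in $y$. Hence the target-group means of $a',b'$ are $rm,m$ under $\pi$, and $\hat r\hat m,\hat m$ under $\hat\pi$. We apply (5) in three ways.

1. Take $B=\mathbb I[X=x,S=0]$ and $A=YB$, or take $B=\mathbb I[X=x]$ and $A=SB$. In both cases $\pi[B]\ge\kappa P(x)$. Summing over $x$ shows that $P[|\hat y-y|]$ and $P[|\hat s-s|]$ are at most $d/\kappa$.
2. Take $B=\mathbb I[S=j]$ and $A=gB$, where $0\le g\le1$ may depend on the sample. The true and empirical means of $g$ over group $j$ differ by at most $d/\Pr(S=j)$. Thus $|\hat m-m|\le d/\kappa$ for a rate metric, and $|\hat q_j-q_j|\le d/\kappa$ for $\mathrm{DA}_\lambda$.
3. For a rate metric, take $A=a'\,\mathbb I[S=0]$ and $B=b'\,\mathbb I[S=0]$. Then $\pi[B]\ge\kappa^2$, so $|\hat r-r|\le d/\kappa^2$.

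**Rate metrics.** Both $|\hat a-a|$ and $|\hat b-b|$ are at most $|\hat y-y|$, and $|\hat a-\hat r\hat b|\le1$. Therefore

$$
P\big[|\hat\psi-\psi|\big]\le\frac{2P[|\hat y-y|]+|\hat r-r|}{m}+\frac{|\hat m-m|}{m\hat m}\le\frac{4d}{\kappa^3}.
$$

**Distribution alignment.** On $[\kappa,1-\kappa]$, the function $L$ is $(2/\kappa)$-Lipschitz and $|L|\le1/\kappa$. Put $\rho=2(2+\lambda)d/\kappa^2$. Items 1 and 2 give $P[|\hat u-u|]\le\rho$. The values of $\hat u$ lie in an interval of length $2(2+\lambda)/\kappa$, so item 2 also gives $|\hat P[\hat u]-P[\hat u]|\le\rho$. Since

$$
\hat\psi-\psi=(\hat u-u)-P[\hat u-u]-\big(\hat P[\hat u]-P[\hat u]\big),
$$

we obtain $P[|\hat\psi-\psi|]\le3\rho=Cd$.

**Concentration.** Hoeffding's inequality (1963) states that $\Pr(\hat\pi(E)-\pi(E)\ge\tau)\le e^{-2n\tau^2}$ for each fixed event $E$ and each $\tau>0$. We have $d=2\max_E(\hat\pi(E)-\pi(E))$, where the maximum is over $16^{|\mathcal X|}$ events. With $\eta=\sqrt{6(|\mathcal X|-\log\beta)/n}$, a union bound gives

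$$
\Pr(d\ge\eta)\le16^{|\mathcal X|}e^{-n\eta^2/2}=(16/e^3)^{|\mathcal X|}\beta^3\le\beta.\qquad\blacksquare
$$
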